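# Routing Before the Price Is Known: Price-Blind Algorithms for Multicommodity Rent-or-Buy and Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multicommodity network design when the routes must be fixed before the price of capacity is known. The input is an undirected graph and a list of unit-demand source-sink pairs. An edge carrying $x$ units will cost $f(x)$ per unit length, for a concave nondecreasing function $f$ that the algorithm does not see.

For rent-or-buy costs whose buying price is known up to a factor $R$, the best worst-case ratio of a single routing is $\Theta(\log R/\log\log R)$. A routing tuned to an estimate of the price degrades logarithmically when the estimate is too low, but polynomially when it is too high. The upper bounds are achieved in polynomial time, and the lower bounds are unconditional.

These bounds come from a description of all possible trade-offs between cost functions. We give one deterministic algorithm, controlled by a table of integer parameters, with an explicit guarantee for every concave $f$ at once. Unless NP = RP, every polynomial-time algorithm is matched by some (not necessarily computable) choice of the table, up to an absolute constant and for all $f$ simultaneously.

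## 1 Introduction

We study the *multicommodity buy-at-bulk* problem. An instance is an undirected graph $G$ with edge lengths $c_e$ and a list of $k$ vertex pairs, possibly with repetitions. A *routing* picks one path for each pair. If $x_e$ paths use the edge $e$, the routing costs $\sum_e c_e f(x_e)$, where $f$ is concave and nondecreasing. The function $f(x)=\min(x,M)$ gives the *multicommodity rent-or-buy* (MRoB) problem with buying price $M$.

Gupta, Kumar, Pál and Roughgarden [17] gave a simple constant-factor approximation for MRoB. It begins by sampling pairs at rate $1/M$, so everything it builds depends on the price. How accurately must the price be known?

Call an algorithm *price-blind* if it receives only the graph and the pairs. It may be designed with some prices in mind, but its routing is evaluated under every $f$. Under rent-or-buy costs, this means that only the routes are fixed in advance; each edge is rented or bought once $M$ is revealed. With a common sink, one routing is within a constant of optimal for all $f$ [14]. With general pairs this fails, and accuracy for one function must be traded against accuracy for another. We determine these trade-offs up to an absolute constant.

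**Our Results:** We give a deterministic price-blind algorithm that uses an MRoB algorithm as a subroutine. It has one parameter for each traffic level, and its guarantee for each $f$ is an explicit series (Theorem 2.2). Our main result is that this family of algorithms is complete. If NP ≠ RP, then for every polynomial-time algorithm there is a setting of the parameters that does as well, up to an absolute constant, for all $f$ together (Theorem 2.3).

For the most common cost functions, the lower bounds need no complexity assumption.

- If the buying price is known up to a factor $R\ge16$, the best ratio is $\Theta(\log R/\log\log R)$. The previous bound was $O(\min(\sqrt R,\log n))$ on $n$-vertex graphs, from guessing the middle of the range or from tree embeddings.
- Suppose we insist on ratio $O(\gamma)$ at an estimated price, for a constant $\gamma$. The best ratio at $R$ times the estimate then grows as $\log R$. At $1/R$ times the estimate it grows as $R^{\Theta(1/\gamma)}$.
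- For the costs $x^{1-\theta}$ with $\theta\in(0,1]$ known up to a factor $R\ge4$, the best ratio is $\Theta(R/\log R)$. For example, one routing is within a constant of optimal for all exponents from $0$ to $0.99$.

All results are for unit demands, or equivalently for integer demands written in unary. The absolute constants are large and have not been optimized.

**Related Work:** The first constant factor for MRoB is the deterministic algorithm of Kumar et al. [19]. The ratio 12 of [17] was later reduced to 5 [11]. Routing on a random tree is price-blind and has expected ratio $O(\log n)$ for each $f$ [5, 9]; see [16] for routings that also ignore the demands. For known costs, Gholami and Hajiaghayi [12] recently obtained a deterministic $O(\log k)$-approximation, even with edge-dependent functions. Andrews [2] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness for a worst-case $f$, assuming that NP has no randomized quasi-polynomial algorithms.

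We borrow several ideas. Writing a concave function as a sum of rent-or-buy functions follows Goel and Estrin [13], and stacking rent-or-buy solutions follows Goel and Post [14]. Lemma 3.1 is a version of the potential argument for light spanners [6, 20], which we combine with Awerbuch's ball growing [4]. Graphs of large girth are the usual obstacle for spanners [1]. Our reduction starts from random canonical paths as in [2]; see also [7]. Its second stage overlays many copies of an instance by means of a finite group, and this is what makes the bounds tight.

## 2 Price-Blind Routing

Subsection 2.1 states the main theorems. Subsections 2.2 and 2.3 give the algorithm and its analysis, apart from one lemma that is proved in Section 3. Subsection 2.4 derives the bounds listed above.

### 2.1 Some Definitions

We assume that lengths are positive, that $k\ge2$, and that each pair consists of two distinct connected vertices. We write $d$ for the distance in $G$ and $d_p$ for the distance between the ends of the pair $p$. The symbol $\log$ denotes the binary logarithm.

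A *cost function* is a concave nondecreasing $f:[0,\infty)\to[0,\infty)$, normalized so that $f(x)=x$ on $[0,1]$. Its *unit price* $u(x)=u_f(x)=f(x)/x$ is nonincreasing. For all $x\ge0$ and $m>0$,

$$u(m)\min(x,m)\ \le\ f(x)\ \le\ f(m)+u(m)\,x. \tag{2.1}$$

Let $\mathrm{OPT}_f$ be the optimal cost under $f$, and let $\mathrm{RoB}(M)$ be the optimal cost under $\min(x,M)$. For a possibly randomized price-blind algorithm $\mathcal A$, let $\rho_{\mathcal A}(f)\in[1,\infty]$ be the supremum, over all instances, of its expected cost under $f$ divided by $\mathrm{OPT}_f$.

Suppose that $m$ units of traffic must leave one place in $\Delta$ directions. They can split up and lose their discount. They can also merge with other traffic and travel through ever larger hubs. The next definition prices both choices.

**Definition 2.1** For integers $m\ge1$ and $\Delta\ge2$, let

$$\mathsf{split}_f(m,\Delta)=\frac{u(m/\Delta)}{u(m)},\qquad \mathsf{detour}_f(m,\Delta)=\sum_{h\ge0}\frac{u(m\Delta^h)}{u(m)},$$

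and let $\sigma_f(m,\Delta)$ be their sum. Also let $\sigma_f(m,\infty)=1/u(m)$. A *schedule* is a map $\delta:\{1,2,\dots\}\to\{2,3,\dots\}\cup\{\infty\}$. We put

$$\sigma_\delta(f)=\sup_m\sigma_f(m,\delta(m)),\qquad \kappa(f)=\sup_m\ \inf_{2\le\Delta\le\infty}\sigma_f(m,\Delta).$$

**Theorem 2.2** *There is a deterministic polynomial-time algorithm that, given an instance and $\delta(1),\dots,\delta(k)$, returns one routing whose cost is $O(\sigma_\delta(f))\cdot\mathrm{OPT}_f$ for every cost function $f$.*

**Theorem 2.3** *Assume NP ≠ RP. For every randomized polynomial-time price-blind algorithm $\mathcal A$ there is a schedule $\delta$ such that $\sigma_\delta(f)=O(\rho_{\mathcal A}(f))$ for every cost function $f$.*

The hidden constants are absolute. The schedule in Theorem 2.3 has $\delta(m)\le m$ or $\delta(m)=\infty$, so the table that Theorem 2.2 needs has polynomial size. We do not claim that it is computable.

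The following bound holds regardless of running time.

**Theorem 2.4** *There is an absolute constant $\eta>0$ such that, for every price-blind algorithm $\mathcal A$, all cost functions $f_1,f_2$, and all integers $m\ge1$ and $\Delta\ge2$,*

$$\kappa(f_1)\rho_{\mathcal A}(f_1)\ge\eta\,\mathsf{split}_{f_1}(m,\Delta)\quad\text{or}\quad \kappa(f_2)\rho_{\mathcal A}(f_2)\ge\eta\,\mathsf{detour}_{f_2}(m,\Delta).$$

### 2.2 The Algorithm BlindRoute

For an edge set $F$, let $g_F(p)$ be the distance between the ends of $p$ after $F$ is contracted, and let $g(F)=\sum_p g_F(p)$. We say that $F$ *covers* $p$ if $g_F(p)\le d_p/4$.

A covered pair may rely on many small components of $F$. The first subroutine replaces them with large ones.

**Lemma 2.5 (Anchors)** *Given $F$, we can find in polynomial time a subgraph $\hat F$ with $c(\hat F)\le2c(F)$, and an anchor $s'$ for each end $s$ of each covered pair $p$. The anchor satisfies $d(s,s')\le2g_F(p)$ and lies in a component of $\hat F$ of length at least $d_p/2$.*

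**Proof:** Start with $\hat F$ empty, and handle the ends in order of nonincreasing $d_p$. Let $P$ be a simple path from $s$ to its mate with $c(P\setminus F)=g_F(p)$. Choose $s'$ to be a vertex $v$ of $P$ that maximizes

$$c(P[s,v]\setminus F)-c(P[s,v]\cap F).$$

The maximum is nonnegative, so $c(P[s,s'])\le2g_F(p)$. By maximality, every subpath that runs forward from $s'$ has at least half its length in $F$.

Follow $P$ from $s'$ until it first meets $\hat F$ or ends, and add this subpath to $\hat F$. The added subpaths are edge-disjoint, which gives $c(\hat F)\le2c(F)$. A subpath that does not meet $\hat F$ has length at least $d_p-2g_F(p)\ge d_p/2$. Every component is started by such a subpath, so the processing order gives the bound on component lengths. ∎

The second subroutine routes requests that some forest already connects. A *hop* is a pair of vertices with one unit of demand. The loads caused by walks are counted with multiplicity.

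**Lemma 2.6 (Hops)** *Let $T$ be a forest in $G$ that connects the ends of each hop in a list, and let $Y$ be the sum of the distances of the hops. Given $\Delta\in\{2,3,\dots\}\cup\{\infty\}$, we can route the hops in polynomial time on walks whose cost, for every $f$ and every integer $m\ge1$, is at most*

$$960\,\sigma_f(m,\Delta)\,\big(f(m)c(T)+u(m)Y\big).$$

We can now state the algorithm.

**A1.** For $M=1,\dots,k$, run a deterministic $\alpha$-approximation for MRoB, with $\alpha=O(1)$ [19]. Let $L(M)$ be the minimum of $Mc(F)+g(F)$ over all $k$ bought sets $F$.

**A2.** Set $m_0=1$. While $m_i<k$, let $m_{i+1}$ be the least integer $m\le k$ with $L(m)\ge2L(m_i)$ and $L(m)/m\le L(m_i)/(2m_i)$, or $k$ if there is none. Let $m_K=k$ be the last term, and put
$$L_i=L(m_i),\qquad B_i=L_i/m_i,\qquad \mu_i=\lfloor L_{i+1}/B_i\rfloor\quad(i<K).$$

**A3.** For $i<K$, let $F_i$ attain $L(m_i)$. Add to $F_0$ the edges rented with it, so that it connects every pair. Apply Lemma 2.5 to each $F_i$.

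**A4.** For each pair $(s,t)$, list the levels $0=i_0<\dots<i_h<K$ at which it is covered. Let $s^i,t^i$ be its anchors at level $i$; in particular $s^0=s$ and $t^0=t$. Break the pair into the hops between consecutive terms of
$$s^{i_0},\dots,s^{i_h},\,t^{i_h},\dots,t^{i_0}.$$
The *level* of a hop is the smaller of its two superscripts.

**A5.** Route the level-$i$ hops by Lemma 2.6, using $\Delta=\delta(\mu_i)$ and the forest of Lemma 2.8 below. Concatenate the walks of each pair and erase loops.

### 2.3 Proof of Performance Guarantee

We have $\mathrm{RoB}(M)\le L(M)\le\alpha\,\mathrm{RoB}(M)$. Moreover, $L(M)$ is nondecreasing and $L(M)/M$ is nonincreasing. It follows that $m_i\le\mu_i\le m_{i+1}$ and $B_i\mu_i\le L_{i+1}\le2B_i\mu_i$.

Set $F_K=\emptyset$, so that $g(F_K)=\mathrm{RoB}(k)$. Then $c(F_i)\le B_i$ and $g(F_i)\le L_i$ for all $i\le K$. Up to index $K-1$, each step at least doubles $L_i$ and at least halves $B_i$.

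We begin with a lower bound on the optimum that holds for every cost function.

**Lemma 2.7** *For every $f$, $\ \sum_{i<K}B_if(\mu_i)\le8\alpha\,\mathrm{OPT}_f$.*

**Proof:** On $\{0,\dots,k\}$ we can write $f(x)=\sum_{M=1}^k a_M\min(x,M)$ with $a_M\ge0$. Then $\mathrm{OPT}_f\ge\sum_M a_M\mathrm{RoB}(M)$. So it is enough to show that

$$\sum_{i<K}\min(MB_i,L_{i+1})\le8L(M)\qquad\text{for }M=1,\dots,k.$$

Choose $j<K$ with $m_j\le M\le m_{j+1}$. The terms with $i<j$ sum to at most $2L_j\le2L(M)$. Those with $i>j$ sum to at most $2MB_{j+1}\le2L(M)$.

If $M=m_{j+1}$, the term $i=j$ is at most $L(M)$. Otherwise $M\le m':=m_{j+1}-1$, and $m'$ fails one of the tests in Step (A2). If $L(m')<2L_j$, then $L_{j+1}\le2L(m')\le4L(M)$. If $L(m')/m'>B_j/2$, then $MB_j\le2L(M)$. ∎

**Lemma 2.8** *The distances of the level-$i$ hops sum to at most $16B_i\mu_i$. A forest of length at most $20B_i$ that connects all these hops can be found in polynomial time.*

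**Proof:** Fix a pair $p$ covered at level $i$, and write $g_j=g_{F_j}(p)$.

Suppose first that $p$ has a next covered level $j$. Its two level-$i$ hops each have distance at most $2g_i+2g_j$. We have $g_j\le g_{i+1}$, because either $j=i+1$ or $g_j\le d_p/4<g_{i+1}$. If instead $i$ is the last covered level, the single hop has distance at most $d_p+4g_i$, and $d_p<4g_{i+1}$.

In both cases $p$ contributes at most $4(g_i+g_{i+1})$. The total is therefore at most $8L_{i+1}\le16B_i\mu_i$.

The same bounds show that every hop of $p$ has distance at most $2d_p$. This is at most four times the length of the component that contains either anchor. Form a graph whose nodes are the components of $\hat F_i,\dots,\hat F_{K-1}$ and whose edges are the level-$i$ hops. Take a rooted spanning forest of this graph, realize its edges by shortest paths, and charge each path to its child node. These paths and the components together connect every hop. Their length is at most $5\sum_{i\le j<K}2B_j\le20B_i$, and we keep a spanning forest of their union. ∎

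**Proof of Theorem 2.2:** Apply Lemma 2.6 with $m=\mu_i$. By Lemma 2.8, the level-$i$ walks cost at most $960\cdot36\,\sigma_\delta(f)B_if(\mu_i)$. Since $f$ is monotone and subadditive, the final routing costs no more than the sum over the levels. Lemma 2.7 finishes the proof. ∎

### 2.4 Rent-or-Buy Costs and Power Laws

For $f(x)=\min(x,M)$ with $M\ge1$, Definition 2.1 gives the following values.

- If $m\le M$, then $\sigma(m,\infty)=\mathsf{split}(m,\Delta)=1$ and $\log_\Delta(M/m)\le\mathsf{detour}(m,\Delta)\le\log_\Delta(M/m)+3$.
- If $m\ge M$, then $\mathsf{split}(m,\Delta)=\min(\Delta,m/M)$ and $\mathsf{detour}(m,\Delta)\le2$.

In particular, $\kappa(f)\le4$. All prices below are at least 1.

**Corollary 2.9** *Fix an estimate $\hat M$ and an integer $\gamma\ge2$. One can compute in polynomial time a routing that, for all $R\ge1$ at once, has ratio*

$$O\Big(\gamma+\frac{\log R}{\log\gamma}\Big)\ \text{ at price }R\hat M,\qquad O\big(\gamma+R^{1/\gamma}\big)\ \text{ at price }\hat M/R.$$

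*Conversely, every price-blind algorithm with ratio at most $\gamma$ at price $\hat M$ has ratios $\Omega(\log R/\log\gamma)$ and $\Omega(R^{1/(C\gamma)})$ at these two prices, where $C$ is an absolute constant.*

**Proof:** Use $\delta(m)=\max(\gamma,\lceil(\hat M/m)^{1/\gamma}\rceil)$. At price $R\hat M$, the split term is at most $\gamma$ and the detour term is at most $\gamma+\log_\gamma R+3$. At price $\hat M/R$, they are at most $\max(\gamma,\lceil R^{1/\gamma}\rceil)$ and $\gamma+3$.

For the converse we apply Theorem 2.4 twice, with an integer $C>4/\eta+2$.

First let $f_1,f_2$ have prices $\hat M$ and $R\hat M$. Take $\Delta=C\gamma$ and $m=\lceil\Delta\hat M\rceil\le\Delta^2\hat M$. The split term of $f_1$ is $\Delta$, so the first alternative fails. Hence $\rho(f_2)\ge\frac\eta4(\log_\Delta R-2)$. Together with $\rho(f_2)\ge1$, this gives the first bound.

Next let $f_1,f_2$ have prices $\hat M/R$ and $\hat M$. Take $\Delta=\lfloor R^{1/(C\gamma)}\rfloor$, which we may assume is at least 2, and $m=\lceil\Delta\hat M/R\rceil$. The detour term of $f_2$ is at least $C\gamma-2$, so the second alternative fails. Hence $\rho(f_1)\ge\eta\Delta/4$. ∎

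**Corollary 2.10** *For $M_0\ge1$ and $R\ge16$, the best ratio that a price-blind algorithm can guarantee for all prices in $[M_0,RM_0]$ is $\Theta(\log R/\log\log R)$.*

**Proof:** Use Corollary 2.9 with $\hat M=M_0$. Take $\gamma=\lceil\sqrt{\log R}\,\rceil$ for the upper bound and $\gamma=\lceil\log R\rceil$ for the lower bound. ∎

**Corollary 2.11** *For $0<\theta_0\le1$ and $R\ge4$, the best ratio that a price-blind algorithm can guarantee for all costs $x^{1-\theta}$ $(x\ge1)$ with $\theta\in[\theta_0/R,\theta_0]$ is $\Theta(R/\log R)$.*

**Proof:** The split term is at most $\Delta^\theta$, with equality if $\Delta\le m$. The detour term is $1/(1-\Delta^{-\theta})$, which lies between $1/(\theta\ln\Delta)$ and $1+1/(\theta\ln\Delta)$. Choosing $\Delta^\theta\in[2,4]$ shows that $\kappa\le6$.

For the upper bound, use a constant schedule with $\Delta^{\theta_0}\in[\sqrt R,2\sqrt R]$. For the lower bound, apply Theorem 2.4 to $\theta_0$ and $\theta_0/R$, with $m=\Delta$ and $\Delta^{\theta_0}\in[R,2R]$. ∎

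## 3 Routing the Hops

### 3.1 Motivation

The forest $T$ in Lemma 2.6 is short, but the paths inside it may be long. We repair this by adding shortcuts. There may be far too many shortcuts to build, but they have few *endpoints* in total. We then simulate the shortcuts by trees on their endpoints, with $\Delta$ controlling the branching.

### 3.2 A Spanner with Few Endpoints

Let $T$ be a tree in $G$. Fix $r_0>0$ below the smallest edge length, and put $r_j=48^jr_0$ and $H_0=T$.

At stage $j\ge1$, take a maximal set of vertices of $T$ whose pairwise distances in $H_{j-1}$ exceed $r_j$. Join two of these vertices $x,y$ by a *link* of length $3r_j$ whenever

$$d(x,y)\le3r_j\quad\text{and}\quad d_{H_{j-1}}(x,y)>8r_j.$$

Let $E_j$ be the set of these links, let $V_j$ be the set of their endpoints, and put $H_j=H_{j-1}\cup E_j$. We stop after the first stage with $r_j\ge c(T)$ and call the result $H$. There are polynomially many stages, and $d\le d_{H_j}$ throughout.

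**Lemma 3.1** *We have $d_H\le480\,d$ on the vertices of $T$, and $\sum_jr_j|V_j|\le150\,c(T)$.*

The proof is in Appendix A.

### 3.3 Proof of Lemma 2.6

If $\Delta=\infty$, use shortest paths. They cost at most $Y=\sigma_f(m,\infty)u(m)Y$. Otherwise we treat each tree of the forest separately, so assume that $T$ is a tree, and build $H$.

Decompose each unweighted graph $(V_j,E_j)$ as follows. Pick a vertex, and let $X_t$ be the ball of radius $t$ around it. Take the least $t\ge0$ with $|X_{t+1}|\le\Delta|X_t|$, and record a breadth-first tree of $X_{t+1}$. Delete $X_t$ and repeat in the remaining graph.

In a recorded tree, assign *class* $h$ to the edges that join vertices of depth $t-h$ to their parents, for $-1\le h<t$. By the choice of $t$, there are at most $\Delta^{-h}|X_t|$ such edges. Assign class 0 to the edges of $T$ as well. The deleted sets partition $V_j$, so by Lemma 3.1 the edges of class $h$ have total length at most $451\,\Delta^{-h}c(T)$.

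When an endpoint of a link is first deleted, both its endpoints lie in the tree just recorded. So the link can be replaced by a tree path with at most two edges of each class, each as long as the link itself.

Route every hop along a shortest path in $H$ and make these replacements. Then realize the recorded edges by shortest paths in $G$. By Lemma 3.1, the walks together travel at most $960\,Y$ on each class. They depend on neither $f$ nor $m$.

Now fix $f$ and $m$, and apply the upper bound in (2.1) to class $h$ with $m\Delta^h$ in place of $m$. By subadditivity, the cost is at most

$$\sum_{h\ge-1}\Big(451\,\Delta^{-h}c(T)f(m\Delta^h)+960\,Yu(m\Delta^h)\Big)\ \le\ 960\,\big(m\,c(T)+Y\big)\sum_{h\ge-1}u(m\Delta^h).$$

This is the claimed bound. ∎

## 4 Proofs of the Lower Bounds

### 4.1 Two Easy Facts

For $\Delta\ge m$ the split term is constant, and the detour term never increases with $\Delta$. For $m=1$ the split term is 1. When proving an alternative of the kind in Theorem 2.4, we may therefore assume $2\le\Delta\le m$. Put $\nu=\lceil m/\Delta\rceil$, so that $m\le\Delta\nu\le2m$.

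**Lemma 4.1** *With unit edge lengths, a routing costs at least $\frac12u(m)\,\mathsf{split}_f(m,\Delta)\sum_e\min(x_e,\nu)$.*

**Proof:** Combine the lower bound in (2.1) with $u(\nu)\ge u(m/\Delta)/2$. ∎

**Lemma 4.2** *Suppose that edges have unit length, that degrees are at most an integer $D\ge8$, and that each vertex is the source of at most $2m$ pairs. A routing in which $Z$ paths have more than $\Lambda$ edges costs at least*

$$\frac Z2\Big(\sum_{h=0}^{\Lambda}u(mD^h)-3u(m)\Big).$$

**Proof:** Put $y_h=mD^h$. A given edge is among the first $h$ edges of at most $2\cdot2D^{h-1}\cdot2m\le y_h$ paths. Order the paths through each edge by the position at which they use it, and charge $f(j)-f(j-1)$ to the $j$-th. These charges are nonnegative and sum to the cost.

By concavity, the charge to a path for its $h$-th edge is at least

$$\frac{f(y_{h+1})-f(y_h)}{y_{h+1}-y_h}\ \ge\ u(y_{h+1})-\tfrac12u(y_h).$$

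Sum this over $h=1,\dots,\Lambda$, and use $u(y_1)\le u(y_0)=u(m)$. ∎

Since $u$ is nonincreasing, every integer $b\ge1$ also satisfies

$$\mathsf{detour}_f(m,\Delta^b)\ge\mathsf{detour}_f(m,\Delta)/b. \tag{4.1}$$

### 4.2 Proof of Theorem 2.4

Write $u_i=u_{f_i}$ and $\tau_i=\kappa(f_i)\rho_{\mathcal A}(f_i)\ge1$, and suppose that both alternatives fail. Put $D=\Delta^3$. By (4.1), there is a $\Lambda\ge1$ with

$$\sum_{h=0}^\Lambda u_2(mD^h)>\frac{\tau_2\,u_2(m)}{3\eta}.$$

Take a connected $2\Delta$-regular graph of girth greater than $\Lambda+1$ [8], with $n$ vertices and unit lengths. Orient it along an Euler tour, and turn each arc into $\nu$ pairs. There are $W=\Delta\nu n\ge mn$ pairs, and each vertex is the source of at most $2m$. Lemma 2.6, applied to a spanning tree, gives $\mathrm{OPT}_{f_i}\le1920\,\kappa(f_i)Wu_i(m)$. So the expected cost of $\mathcal A$ under $f_i$ is at most $1920\,\tau_iWu_i(m)$.

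If at least half the pairs use their own edge, Lemma 4.1 shows that the cost under $f_1$ is at least $\tau_1Wu_1(m)/(4\eta)$. Otherwise, half the paths have more than $\Lambda$ edges. Lemma 4.2 then shows that the cost under $f_2$ is at least $\frac14\big(\frac1{3\eta}-3\big)\tau_2Wu_2(m)$. For small $\eta$, Markov's inequality gives each case probability less than $1/2$, which is a contradiction. ∎

### 4.3 Proof of Theorem 2.3

The factors $\kappa(f_i)$ appeared because the instance above has no routing that is good for every function. To remove them, we hide such a routing behind an NP-hard problem.

**Theorem 4.3** *There are positive absolute constants $\Delta_0,b,C_0,\varepsilon$, with $b$ an integer, for which the following holds. Fix integers $m\ge\Delta\ge\Delta_0$ and $\Lambda\ge1$. There is a randomized polynomial-time map from SAT formulas to instances, each accompanied by a number $W>0$. The instances satisfy the hypotheses of Lemma 4.2 with $D=\Delta^b$, and:*

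1. *If the formula is satisfiable, then $\mathrm{OPT}_f\le C_0Wu_f(m)$ for every $f$.*
2. *If it is not, then with probability at least $0.9$ every routing is thin or long. Here "thin" means $\sum_e\min(x_e,\nu)\ge\varepsilon W/16$, and "long" means that at least $W/4$ paths have more than $\Lambda$ edges.*

We prove this in Appendix B. Write $\rho=\rho_{\mathcal A}$. We claim that for a small absolute constant $\eta'\le\min(1/2,1/\Delta_0)$, and for all $f_1,f_2,m,\Delta$,

$$\rho(f_1)\ge\eta'\,\mathsf{split}_{f_1}(m,\Delta)\quad\text{or}\quad\rho(f_2)\ge\eta'\,\mathsf{detour}_{f_2}(m,\Delta). \tag{4.2}$$

Suppose that both alternatives fail, with $\Delta\le m$. The split term is at most $\Delta$ and $\rho\ge1$, so $\Delta\ge\Delta_0$. Using (4.1), fix $\Lambda$ with $\sum_{h=0}^\Lambda u_2(mD^h)>\rho(f_2)u_2(m)/(b\eta')$.

Given a formula, run $\mathcal A$ on the instance of Theorem 4.3, and accept if its routing is neither thin nor long. This test never evaluates $f_1$ or $f_2$. An unsatisfiable formula is accepted with probability at most $0.1$.

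For a satisfiable formula, the expected cost under $f_i$ is at most $C_0\rho(f_i)Wu_i(m)$. If $\eta'$ is small, Lemma 4.1 shows that a thin routing costs ten times this bound under $f_1$. Lemma 4.2 shows the same for a long routing under $f_2$. So we accept with probability at least $0.8$. This places NP in BPP, and hence NP = RP. The claim (4.2) follows.

Now fix $m$. If $\mathsf{split}_f(m,\Delta)\le\rho(f)/\eta'$ for all $f$ and $\Delta$, set $\delta(m)=\infty$. Taking $\Delta\ge m$ shows that $\sigma_f(m,\infty)\le\rho(f)/\eta'$.

Otherwise, let $\delta(m)$ be the least $\Delta$ at which some $f_1$ violates this inequality. Then $3\le\Delta\le m$. By (4.2), every $f$ has $\mathsf{detour}_f(m,\Delta)\le\rho(f)/\eta'$. By minimality, every $f$ also has

$$\mathsf{split}_f(m,\Delta)\le2\,\mathsf{split}_f(m,\Delta-1)\le2\rho(f)/\eta'.$$

Hence $\sigma_\delta(f)\le3\rho(f)/\eta'$ for all $f$. ∎

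## A Proof of Lemma 3.1

Suppose $r_{j-1}<d(v,w)\le r_j$. The maximal set of stage $j$ contains vertices $x,y$ within $H_{j-1}$-distance $r_j$ of $v,w$ respectively. Then $d(x,y)\le3r_j$, so $d_{H_j}(x,y)\le8r_j$. Hence $d_H(v,w)\le10r_j\le480\,d(v,w)$.

For the second claim, regard edges as line segments. A *skeleton* of $H_j$ is a finite metric tree $S$ with a 1-Lipschitz map $\pi:S\to H_j$ whose image comes within $8r_j$ of every vertex. The tree $T$ is a skeleton of $H_0$. We turn any skeleton $S$ of $H_{j-1}$ into a skeleton of $H_j$ that is shorter by at least $r_j|V_j|/150$. Summing over $j$ then proves the lemma. Write $r=r_j$, and note that $8r_{j-1}=r/6$.

**Pruning.** Root $S$ anywhere. Let $S^\circ$ consist of the root and all points that have a descendant at distance at least $r$. Every point of $S$ is within $r$ of $S^\circ$. Let $P$ be the length removed.

Each non-root leaf of $S^\circ$ has its own removed path of length $r$, so there are at most $P/r$ such leaves. Cutting $S^\circ$ at its root and branch points therefore gives at most $2P/r$ segments. Call a point *bare* if it lies in one of these segments at distance more than $6r$ from both ends. The points of $S$ that are not bare have total length at most $P+12r\cdot2P/r=25P$.

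For $x\in V_j$, let $U_x$ be the set of points of $S$ whose image is at $H_{j-1}$-distance less than $r/3$ from $x$. Points in different sets $U_x$ are more than $r/3$ apart. The image of $S$ comes within $r/6$ of $x$, and also within $r/6$ of the far end of a link at $x$. So $U_x$ has length at least $r/6$. It follows that at most $150P/r$ of the sets $U_x$ contain no bare point.

**Swapping.** Let $n'$ be the number of remaining vertices $x\in V_j$. For each of them, choose a bare point $p_x\in U_x$, and let $I_x$ be the closed interval of radius $6r$ around it. Choose also a link $xy\in E_j$, and a point $q_x\in S^\circ$ whose image is within $r+r/6$ of $y$ in $H_{j-1}$.

The images of $p_x$ and $q_x$ are less than $5r$ apart in $H_j$. Also $q_x\notin I_x$, since otherwise $d_{H_{j-1}}(x,y)\le r/3+6r+r+r/6<8r$.

Keeping every 36th point $p_x$ along each segment, starting with the first, makes the intervals disjoint. Among the kept vertices, draw an arc from $x$ to $x'$ when $q_x\in I_{x'}$. This graph has no loops and has out-degree at most one, so it is 3-colorable. Its largest color class has at least $n'/108$ vertices, and none of their points $q_x$ lies in any of their intervals.

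For each $x$ in this class, add to $S^\circ$ a new segment of length $5r$ from $p_x$ to $q_x$, mapped along a shortest path of $H_j$. The cycle that this creates contains one half of $I_x$. Delete the interior of that half. The result is again a tree, and it is shorter by $r$.

The final image comes within $r/6+r+6r<8r$ of every vertex, so we have a skeleton of $H_j$. The total saving is at least $P+rn'/108\ge r|V_j|/150$. ∎

## B Proof of Theorem 4.3

We use the PCP theorem and parallel repetition in the following form [3, 10, 21].

*There is an absolute integer $\beta\ge1$ such that the following problem is NP-hard for every $\Delta\ge2$, where $q=\Delta^\beta$. The input is a regular bipartite graph with $n$ vertices on each side, and a nonempty relation $\Pi_{vw}\subseteq[q]^2$ for each edge $vw$. The task is to decide whether some labeling of the vertices satisfies all edges, or every labeling satisfies at most a $\Delta^{-7}$ fraction of them.*

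(The usual instances are biregular. Duplicating vertices equalizes the two sides without changing the value.)

Put $\ell=\beta+7$, $\varepsilon=1/(32\beta)$ and $b=3\beta+2$. We take $\Delta_0$ large in terms of $\beta$. We take $N$ to be a sufficiently large polynomial in $n$, depending on $\Delta$ and $\Lambda$. Let $J=\Delta nN$.

### B.1 The base graph

For each *label* $(v,a)$, create $N$ vertex-disjoint edges called *gates*. Then create $J$ independent *requests*.

Request $i$ has new vertices $s_i,t_i$ and picks a uniformly random edge $vw$ of the bipartite graph. For each $(a,a')\in\Pi_{vw}$ it draws two *blocks*: $\ell$ independent uniform gates of $(v,a)$, and $\ell$ of $(w,a')$. It joins $s_i$, these $2\ell$ gates and $t_i$ in series, using $2\ell+1$ new edges called *wires*. This is a *canonical path*. Let $\Theta_i$ be the union of the canonical paths of $i$.

The *incidence graph* joins requests to gates, with one edge for each draw. We discard a request, together with its terminals and wires, in either of two cases:

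- It lies on a cycle of length at most $4\Lambda+8$ in the incidence graph, where parallel edges count as a cycle.
- Other requests drew its gates more than $2000\,\ell^2\Delta q^3$ times in total.

Call what remains $G_0$.

A request makes at most $2\ell q^2$ draws. The expected number of cycles of length $2h$ through it is at most $J^{h-1}(2\ell q^2)^{2h}N^{-h}=(\Delta n)^{h-1}(2\ell q^2)^{2h}/N$. So the first case has probability at most $1/1000$ when $N$ is large. Other requests draw a given gate at most $J\ell q/(nN)=\Delta\ell q$ times in expectation. So the second case also has probability at most $1/1000$. Hence at least $J/2$ requests survive, with probability at least $0.99$.

A set $O$ of gates *serves* a surviving request $i$ if $G_0$ has an $s_i$-$t_i$ path that stays within distance $\Lambda+1$ of $s_i$ and uses no gate outside $O$.

**Lemma B.1** *For a no-instance, with probability at least $0.99$, every set of at most $\varepsilon J$ gates serves at most $J/8$ requests.*

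**Proof:** Define the *closure* $\bar O$ of $O$ by repeating one rule: if the set contains all but one gate of a surviving block, add the last gate.

**A served request has a canonical path with all its gates in $\bar O$.** Each step in $G_0$ moves at most two steps in the surviving incidence graph. So the path serving $i$ uses only wires of requests within distance $2\Lambda+2$ of $i$. These requests and their gates form a tree, which we root at $i$.

For a gate $e$ in this tree, let $G_e$ be the union of $e$ and all $\Theta_j$ with $j$ below $e$. It meets the rest of the structure only at the ends of $e$. Call $e$ *crossable* if its ends are joined in $G_e$ by wires and gates of $O$. We show, from the leaves up, that crossable gates belong to $\bar O$.

Let $e\notin O$ be crossable. A simple path that witnesses this lies in the part of $G_e$ belonging to a single child $j$ of $e$. For each child $e'$ of $j$, replace the passage of this path through $G_{e'}$, if there is one, by $e'$. We obtain a path in $\Theta_j-e$ between the ends of $e$, and all its gates are crossable. The canonical paths of $j$ are internally disjoint, so this path contains all the other gates in the block of $e$. These gates are in $\bar O$ by induction, and hence so is $e$.

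The same replacement at the root turns the path serving $i$ into a canonical path of crossable gates.

**Closures are small.** With probability tending to 1 as $N$ grows, each vertex of the bipartite graph is picked by at most $2\Delta N$ requests. Condition on picks with this property. Each label then has at most $2\Delta qN$ blocks.

Fix a label, let $1\le z\le N/\Delta$, and put $j=\lceil z/2\rceil$. The probability that some $z$ of its gates contain $j$ blocks is at most

$$\binom Nz\binom{2\Delta qN}{j}\Big(\frac zN\Big)^{\ell j}\le\Big(4e^3\Delta q\,(z/N)^{\ell-3}\Big)^j\le(z/N)^z.$$

The sum over all $z$ and all labels is at most $8nq/N$. We may therefore assume that no such set exists.

Call a label *dense* if $O$ contains more than $N/(2\Delta)$ of its gates. Within any other label, the closure at most doubles $O$. Otherwise, at the moment of doubling, we would have $z\le N/\Delta$ gates that contain $z/2$ blocks. The dense labels have at most $2\Delta|O|$ gates in all.

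Hence, if $|O|\le\varepsilon J$, then $\bar O$ lies in an *admissible* set. By this we mean a set of at most $\Delta J$ gates that consists of some whole labels and at most $2\varepsilon J$ further gates. The family of admissible sets does not depend on the random choices. Its size is at most

$$2^{2nq}\Big(\frac{eq}{\varepsilon\Delta}\Big)^{2\varepsilon J}\le2^Jq^{2\varepsilon J}=2^J\Delta^{J/16}.$$

**Admissible sets contain few canonical paths.** Drop the conditioning and fix an admissible set $Z$. Let $p(v,a)$ be the fraction of the gates of $(v,a)$ that lie in $Z$. These fractions sum to at most $\Delta^2n$. So at most $n/\Delta$ vertices $v$ have $\sum_ap(v,a)>\Delta^3$, and a request picks an edge at such a vertex with probability at most $1/\Delta$.

Label each other vertex $v$ independently, choosing $a$ with probability at least $p(v,a)/\Delta^3$. An edge $vw$ between two such vertices is then satisfied with probability at least $\Delta^{-6}\sum_{(a,a')\in\Pi_{vw}}p(v,a)p(w,a')$. The sum in this expression bounds the probability that a request on $vw$ has a canonical path with all its gates in $Z$. Since we have a no-instance, a random request has such a path with probability at most $1/\Delta+\Delta^6\Delta^{-7}=2/\Delta$.

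Requests are independent. The probability that some admissible set contains such paths for $J/8$ requests is therefore at most

$$2^J\Delta^{J/16}\cdot2^J(2/\Delta)^{J/8}\le2^{-J}.$$

Together with the first two steps, this proves the lemma. ∎

### B.2 Overlaying copies

A satisfying labeling lets the requests share gates, but every wire of $G_0$ belongs to a single request. We now overlay many copies of $G_0$ so that wires are shared too. Degrees must stay small, and no copy may gain a short route through the gates of another.

Color $G_0$ greedily so that distinct vertices within distance $2\Lambda+3$ get different colors. The number of colors depends only on $\Delta$ and $\Lambda$. A *type* is a pair $(\xi,S)$, where $\xi$ is a color and $S$ is a set of other colors. The type of a vertex consists of its color and the colors of the vertices wired to it. Types $(\xi,S)$ and $(\xi',S')$ are *adjacent* if $\xi\in S'$ and $\xi'\in S$.

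Within any ball of radius $\Lambda+1$, the vertices have distinct types, and two of them have adjacent types exactly when a wire joins them.

Let $\Gamma$ be the *graph product* of one copy of $\mathbb Z_\Delta$ for each type. This is their free product, with the added relations that copies of adjacent types commute. A *syllable* is a nonidentity element of one copy. A word of syllables is *reduced* if any two syllables of the same type are separated by a syllable of a different, nonadjacent type. We use two facts [15, 18].

- Every element of $\Gamma$ has a reduced word. This word is unique up to swaps of neighboring syllables of adjacent types.
- The group $\Gamma$ is residually finite. Hence there is a homomorphism $\phi$ onto a finite group $Q$ whose kernel contains no nonidentity product of at most $2\Lambda+2$ syllables.

The group $Q$ depends only on $\Delta$ and $\Lambda$, so it is a fixed part of the reduction. Let $A_v\le Q$ be the image of the copy of $\mathbb Z_\Delta$ for the type of $v$. Then $|A_v|=\Delta$. For a wire $vw$, the product $A_vA_w$ is a subgroup of order $\Delta^2$.

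The final graph $G$ has unit lengths. Its vertices are the pairs $(v,yA_v)$ for $v\in G_0$, and $(vw,yA_vA_w)$ for wires $vw$, where $y\in Q$. It has two kinds of edges.

- For each wire $vw$, each of its ends $v$ and each coset $yA_v$, one *half-wire* joins $(v,yA_v)$ to $(vw,yA_vA_w)$.
- For each gate $e=vw$ and each $y\in Q$, an edge $(e,y)$ joins $(v,yA_v)$ to $(w,yA_w)$.

Each $y\in Q$ thus determines a copy of $G_0$ with its wires subdivided. A half-wire lies in $\Delta$ copies, and an edge $(e,y)$ lies only in copy $y$.

For each surviving request $i$ and each $y$, we create $\nu$ pairs from $(s_i,yA_{s_i})$ to $(t_i,yA_{t_i})$, which we call the pairs of $(i,y)$. Each vertex is the source of at most $\Delta\nu\le2m$ pairs. Degrees are at most $2000\,\ell^2\Delta q^3+2\Delta\le\Delta^b$. Set $W=J|Q|\nu$.

**Lemma B.2** *Let $P$ be a path of at most $\Lambda$ edges for a pair of $(i,y)$. Then $O=\{e:(e,y)\in P\}$ serves $i$.*

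**Proof:** For $\omega\in\Gamma\setminus\{1\}$, let $\mathsf{first}(\omega)$ be the nonempty set of types that can begin a reduced word for $\omega$. Any two of these types are adjacent, because the corresponding syllables must be swapped to pass from one word to the other.

Let $a$ be a syllable with $\omega a\ne1$. Either appending $a$ keeps the word reduced, or swaps bring a syllable of the same type to the end, where it merges or cancels with $a$. In each case $\mathsf{first}(\omega)$ and $\mathsf{first}(\omega a)$ intersect.

Assign each edge of $P$ to a copy that contains it. Then $P$ becomes a walk from $s_i$ to $t_i$ in the subdivided $G_0$, with changes of copy along the way. The walk starts and ends in copy $y$. A change at $v$ multiplies the copy on the right by the image of one syllable of $v$. A change at the middle of a wire uses at most one syllable of each end.

Let $\omega$ be the product of the syllables used so far, so that the current copy is $y\phi(\omega)$. At most $2\Lambda+2$ syllables are used in all, so $\omega=1$ at the end.

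All vertices involved lie in the ball $X$ of radius $\Lambda+1$ around $s_i$, and we identify them with their types. Let $X'$ be the set of vertices reachable from $s_i$ inside $X$ by wires and gates of $O$. We maintain the following invariant.

- If $\omega=1$, the walk is at a vertex of $X'$ or at the middle of a wire with both ends in $X'$.
- If $\omega\ne1$, then $\mathsf{first}(\omega)\subseteq X'$.

Traversing an edge preserves the invariant, since a gate traversed while $\omega=1$ belongs to $O$.

Now multiply by a syllable of $v$. If $\omega$ was 1, the new first set is $\{v\}\subseteq X'$. If $\omega$ becomes 1, the old first set was $\{v\}$. Then $v\in X'$, and the walk is at $v$ or at the middle of a wire of $v$. In the remaining case, the new first set meets the old one and its vertices are pairwise wired, so it lies in $X'$.

At the end of the walk, the invariant gives $t_i\in X'$. ∎

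### B.3 The final count

**Yes-instances.** Route each pair in its own copy, along the canonical path given by a satisfying labeling. Every half-wire that is used has load $\Delta\nu\ge m$, so the half-wires cost at most $(4\ell+2)Wu(m)$. At most $2nN|Q|\le2W/m$ gate edges are used, and their total load is at most $2\ell W$. By (2.1), they cost at most $(2\ell+2)Wu(m)$. This proves the first part of Theorem 4.3 with $C_0=6\ell+4$.

**No-instances.** With probability at least $0.9$, there are at least $W/2$ pairs and the conclusion of Lemma B.1 holds. Consider a routing that is not thin, and let $O_y$ be the set of gates $e$ for which $(e,y)$ has load at least $\nu$. We set aside three groups of pairs.

- Since the routing is not thin, at most $\varepsilon W/16\le W/16$ pairs use an edge of load less than $\nu$.
- For the same reason, $\sum_y|O_y|\le\varepsilon J|Q|/16$. So at most $|Q|/16$ copies have $|O_y|>\varepsilon J$, and these copies own at most $W/16$ pairs.
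- If any other pair of $(i,y)$ has a path of at most $\Lambda$ edges, then $O_y$ serves $i$ by Lemma B.2. By Lemma B.1, there are at most $W/8$ such pairs.

At least $W/4$ pairs remain, and their paths have more than $\Lambda$ edges. The routing is therefore long. ∎
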